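\documentclass[a4paper,11pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}

\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\LARGE \bf A short proof of string stability for a vehicle chain with PID control and time headway}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper concerns a unidirectional chain of double integrators with a disturbance on every vehicle. Farnam and Sarlette showed that a stabilizing PID controller with sufficient time headway bounds the $(L_2,l_2)$ gain from disturbances to spacing errors, independently of the chain length. We prove this theorem by summing one scalar identity along the chain. The same proof covers vehicles with different tunings, taken from a compact set of admissible ones. A second short argument recovers the impossibility results of the same authors for rational controllers, when exact cancellations are excluded as in their proofs. It also settles the case which they left as a conjecture: with zero headway and rigid sensors, vector messages cannot give even $L_2$ string stability, provided the message relay has no eigenvalue $1$ at zero frequency.
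\end{abstract}

\section{Introduction}\label{sec:intro}

A chain of vehicles is string stable when the effect of disturbances on its spacing errors has a bound that does not depend on the number of vehicles. For identical double integrators, linear feedback on the distance to the predecessor cannot provide such a bound \citep{SH,Seiler}, and related obstructions persist with a limited range of communication \citep{MB}. The usual remedy is a time headway, which lets the desired distance grow with speed. \citet{KM} determined the headway needed for strictly proper loops with two integrators.

\citet{FS} study the case where all vehicles, including the leader, are disturbed together, and where energies are summed over the chain. Their central result, Theorem 2 of their paper, is that PID control with sufficient headway is string stable in this strong sense. Their four other theorems show that several alternatives fail. The only earlier proof of the positive result that we know is theirs. It solves the error recursion, splits the solution into three $N\times(N+1)$ matrices, and bounds these with geometric series, Gershgorin's theorem and low-frequency expansions. The companion paper \citep{FSstrong} applies the same method to PD control with an undisturbed leader.

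Our first purpose is to give a simpler proof of this theorem. We subtract the squared accelerations of two consecutive vehicles and sum over the chain. The sum telescopes, so that $N$ disappears at once. What remains is to observe that a cubic divided by a positive quartic is bounded. Our second purpose is to derive the four negative theorems from a single scalar equation, without the Bode integral or any eigenvalue test. This equation does not depend on the dimension of the messages, so it also treats the vector case conjectured in \citet{FS}. Section \ref{sec:results} gives the statements, with the two non-cancellation conditions that the negative results need.

The general tools are classical. Adding local energy balances over an interconnection is the principle of dissipativity theory \citep{Willems}, and \citet{Knorn14} apply passivity to vehicle strings. Transforms in the vehicle index appear in \citet{Chu}, \citet{Sebek} and \citet{KnornPhD}. Our contribution is the particular identity \eqref{eq:key} and the test points used in \eqref{eq:test}. A broad impossibility theorem with communication is also available for discrete-time controllers \citep{FScomp}. It relies on a finite propagation speed and on disturbances spread over the whole chain, whereas our negative results are in continuous time and disturb only the leader.

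\section{Problem Setting}\label{sec:setting}

\subsection{Open-loop model and control objective}

We use the model of \citet{FS}. Vehicles $i=0,1,\dots,N$ have positions $x_i$, control inputs $u_i$ and disturbances $d_i$. Initial conditions are zero and the leader is uncontrolled, $u_0=0$. With a headway $h\geq0$, the dynamics and the spacing errors are, in Laplace domain,
\begin{equation}\label{eq:model}
s^2x_i=u_i+d_i\quad(i\geq0),\qquad e_i=x_{i-1}-q\,x_i\quad(i\geq1),\qquad q(s)=1+hs .
\end{equation}
We write $|y|$ for the Euclidean norm of a vector, and $\Vert y\Vert_2^2=\int|y(t)|^2dt$ for the energy of a scalar or vector signal.

\medskip
\noindent\textbf{Definition 1 [$(L_2,l_2)$ string stability]:} \emph{There is a constant $c$ such that $\Vert e\Vert_2\leq c\,\Vert d\Vert_2$ for every $N$ and every $d=(d_0,\dots,d_N)$ of finite energy, where $e=(e_1,\dots,e_N)$.}

\medskip
\noindent\textbf{Definition 2 [$L_2$ string stability]:} \emph{There is a constant $c$ such that $\Vert e_k\Vert_2\leq c\,\Vert d_i\Vert_2$ for all $N$, $i$ and $k$, whenever $d_i$ has finite energy and is the only nonzero disturbance.}

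\medskip
Clearly Definition 1 implies Definition 2.

\subsection{Constraints on controller design}

Each follower applies
\begin{equation}\label{eq:control}
\begin{aligned}
u_i&=K\,e_i'+HW\,v_{i-1}, \qquad v_i=F\,e_i'+GW\,v_{i-1},\qquad v_0=0,\\
e_i'&=M^{(r)}x_{i-1}-M^{(f)}x_i-hs\,x_i .
\end{aligned}
\end{equation}
All transfer functions are real rational and independent of $N$. Except in Corollary 1, they are also independent of $i$. The message $v_i$ has a fixed dimension $n\geq1$ and reaches the next vehicle through the channel $W$. Cooperative adaptive cruise control (CACC) is the case $n=1$, $F=K/B$, $G=H/B$ for some filter $B$. The scalar functions $M^{(r)},M^{(f)}$ describe the rear and front sensor mounts, and in \citet{FS} they have the form $M^{(\cdot)}=K^{(\cdot)}/(s^2+K^{(\cdot)})$. We call the sensors \emph{rigid} if $M^{(r)}=M^{(f)}=1$, so that $e_i'=e_i$.

\medskip
\noindent\textbf{Assumption 1 [communication channel]:} \emph{$F,G,H,W$ have no pole at $s=0$, and $I-G(0)W(0)$ is invertible.}

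\medskip
This is all that we keep of the assumption in \citet{FS}, which asks for stable filters and forbids reliance on an exact match between the channel and the controller. For $n=1$, their proofs use that clause to exclude $G(0)W(0)=1$. For any $n$, the polynomial $\det(I-\rho\,G(0)W(0))$ vanishes for at most $n$ values of $\rho$. Hence a design that tolerates small errors $W\to\rho W$ in the channel gain must work for some channel satisfying Assumption 1. The absence of communication, $F=G=H=W=0$, satisfies the assumption trivially.

\section{Summary of results}\label{sec:results}

Table \ref{tab} relates our statements to the earlier ones. All proofs are in the appendix.

\begin{table}[ht]
\centering
\caption{Results and their counterparts in \citet{FS}. Assumption 1 holds throughout, and sensors are rigid except in the last row.}\label{tab}
\smallskip
\begin{tabular}{|l|p{60mm}|l|p{34mm}|}
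\hline
Here & Setting & Conclusion & Earlier statement\\
\hline
Theorem 1 & $W=0$, stabilizing PID, sufficient $h$ & Def.1 holds & Theorem 2\\
Corollary 1 & same, tunings from a compact set & Def.1 holds & none\\
\hline
Theorem 2(a) & $K(0)$ finite, any $h$, any $n$ & Def.1 fails & Theorems 1, 3a, 4a\\
Theorem 2(b) & $h=0$, any $K$, any $n$ & Def.2 fails & Theorems 3b, 4b; conjecture for $n>1$\\
\hline
Theorem 3 & $h=W=0$, dynamic sensors, $A\not\equiv1$ & Def.2 fails & Theorem 5\\
\hline
\end{tabular}
\end{table}

We start with rigid sensors and no communication, so that $u_i=Ke_i$. With $D=s^2+qK$, $T=K/D$ and $e_0=0$, the closed loop is
\begin{equation}\label{eq:loop}
e_i=T\,e_{i-1}+(d_{i-1}-q\,d_i)/D .
\end{equation}
A PID controller is $K=k_P+k_I/s+k_Ds$ with $k_I\neq0$. It is \emph{stabilizing} if the loop is well posed, $1+hk_D\neq0$, and all roots of
\begin{equation}\label{eq:char}
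sD(s)=(1+hk_D)s^3+(k_D+hk_P)s^2+(k_P+hk_I)s+k_I
\end{equation}
have negative real part. Then $T$, $1/D$ and $q/D$ are proper and stable, so each finite chain is stable from $d$ to $e$. A headway $h>0$ is \emph{sufficient} if
\begin{equation}\label{eq:headway}
|T(j\omega)|<1\qquad\text{for all }\omega\neq0 .
\end{equation}
\citet{FS} express this requirement by solving it for $h$. With $1/K(j\omega)=K_R+jK_J$, they ask that $h$ exceed the maximum of $\sqrt{K_R(2-\omega^2K_R)}+\omega K_J$ over the frequencies where the root is real.\footnote{They take the radicand strictly positive, which makes no difference for a PID controller. If the radicand is positive somewhere, then $k_P>0$ and its sign is that of $2\omega^2|K|^2-k_P\omega^4$. This is a polynomial of degree at most two in $\omega^2$, positive at $0$, so each of its real zeros is a limit of points where it is positive.} Their criterion implies \eqref{eq:headway}, since $|T|^{-2}-1=\omega^2[(h-\omega K_J)^2-K_R(2-\omega^2K_R)]$ wherever $T\neq0$.

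\medskip
\noindent\textbf{Theorem 1:} \emph{Let the chain \eqref{eq:model},\eqref{eq:control} have rigid sensors, no communication, a headway $h>0$ and a PID controller $K$.
\newline\textbf{\emph{(a)}} If $K$ is stabilizing and \eqref{eq:headway} holds, then the chain is $(L_2,l_2)$ string stable.
\newline\textbf{\emph{(b)}} Both hypotheses of (a) hold whenever $k_I>0$, $k_D\geq0$ and $h^2k_P>2$.}

\medskip
Part (a) is the theorem of Farnam and Sarlette, for every admissible tuning. Part (b) shows that such tunings exist for every $h>0$. Its threshold $h>\sqrt{2/k_P}$ is the one familiar from PD control, recalled in \citet{FS}. The proof of (a) treats one vehicle at a time, so the vehicles need not be identical.

\medskip
\noindent\textbf{Corollary 1:} \emph{Let $\mathcal P$ be a compact set of tunings $(h,k_P,k_I,k_D)$, each satisfying the hypotheses of Theorem 1(a). With rigid sensors and no communication, let each follower use its own tuning from $\mathcal P$, its error $e_i$ being defined with its own headway. Then Definition 1 holds with a constant that depends only on $\mathcal P$.}

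\medskip
We turn to the negative results. They place no restriction on the rational function $K$ beyond those stated.

\medskip
\noindent\textbf{Theorem 2:} \emph{Let the chain \eqref{eq:model},\eqref{eq:control} have rigid sensors and messages of any dimension $n$, and let Assumption 1 hold.
\newline\textbf{\emph{(a)}} If $K(0)$ is finite, then for every $h\geq0$ the chain is not $(L_2,l_2)$ string stable.
\newline\textbf{\emph{(b)}} If $h=0$, then the chain is not $L_2$ string stable.
\newline In both cases the failure occurs with a disturbance on the leader alone.}

\medskip
Part (b) includes vector messages combined with integral action, the case left open in \citet{FS}. The invertibility in Assumption 1 cannot be dropped. As those authors point out, a perfect relay gives each vehicle its distance to the leader. Indeed, $h=0$, $F=G=W=1$ and $H=K=1+s$ yield $e_i=(d_{i-1}-d_i)/(s^2+s+1)$, which satisfies Definition 1.

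\medskip
\noindent\textbf{Theorem 3:} \emph{Let the chain \eqref{eq:model},\eqref{eq:control} have $h=0$, no communication, and any rational $K,M^{(r)},M^{(f)}$. If the vehicle-to-vehicle transfer function $A=KM^{(r)}/(s^2+KM^{(f)})$ is defined and is not identically $1$, then the chain is not $L_2$ string stable.}

\medskip
The condition $A\not\equiv1$ is automatic when $A$ is strictly proper, for instance when $K,K^{(r)},K^{(f)}$ are of PID type. It is not written in Theorem 5 of \citet{FS}, but their proof imposes it by requiring $|A(j\omega)|<1$ at some frequency. It is needed if controllers of any degree are admitted: $K^{(f)}=2s+1$, $K^{(r)}=2s+2$ and $K=(s^2+K^{(f)})(s^2+K^{(r)})$ give $A\equiv1$ and $e_i=-d_i/(2(s+1)^3)$.

\section{Conclusion}\label{sec:conclusion}

The $(L_2,l_2)$ string stability of a stabilizing PID controller with sufficient headway follows from a balance of squared accelerations between neighbours. In this balance the spacing error has the weight $|D|^2-|K|^2$, whose limit at zero frequency is $h^2k_I^2$. This product shows how headway and integral action work together. Theorem 2 shows that, with rigid sensors and under Assumption 1, messages of fixed dimension can replace neither of them.

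Our negative results rely on identical rational controllers and on unidirectional coupling. They do not address nonlinear, heterogeneous or bidirectional chains. The positive argument is local, and it would be of interest to find a similar balance for nonlinear spacing policies.

\appendix

\section{Proofs}\label{sec:proofs}

\noindent\textbf{Proof of Theorem 1:} (a) Each finite chain is stable, so by Parseval's theorem it suffices to show $|e(j\omega)|\leq c\,|d(j\omega)|$ for $\omega\neq0$, with $c$ independent of $\omega$ and $N$. Fix $s=j\omega$ and let $a_i=s^2x_i$ be the accelerations. By \eqref{eq:model}, $a_0=d_0$, and for $i\geq1$
\[
a_i=Ke_i+d_i,\qquad a_{i-1}=s^2e_i+q\,a_i=De_i+q\,d_i .
\]
Subtracting the squared moduli gives
\begin{equation}\label{eq:key}
|a_{i-1}|^2-|a_i|^2=\Delta\,|e_i|^2+2\re\big(\beta\,e_i\bar d_i\big)+h^2\omega^2|d_i|^2 ,
\end{equation}
where, in terms of the polynomial $p=sK=k_Ds^2+k_Ps+k_I$,
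\[
\Delta=|D|^2-|K|^2=\omega^4+2\re(s\,q\,p)+h^2|p|^2,\qquad
\beta=D\bar q-K=s^2\bar q-h^2s\,p .
\]
Thus $\beta$ is a polynomial in $\omega$ of degree at most three, and $\Delta$ is a quartic with leading coefficient $(1+hk_D)^2>0$. Moreover $\Delta>0$ on the whole real line: for $\omega\neq0$ this is \eqref{eq:headway}, and $\Delta(0)=h^2k_I^2$. Therefore
\[
c:=\sup_{\omega\in\mathbb R}\Big(\frac1{\sqrt\Delta}+\frac{2|\beta|}{\Delta}\Big)<\infty .
\]
Now sum \eqref{eq:key} over $i=1,\dots,N$. The left side telescopes to $|d_0|^2-|a_N|^2\leq|d|^2$. On the right we drop the last term, which is nonnegative, and apply Cauchy--Schwarz to the middle one:
\begin{equation}\label{eq:sum}
\Delta\,|e|^2\leq|d|^2+2|\beta|\,|e|\,|d| .
\end{equation}
Solving this quadratic inequality gives $|e|\leq\Delta^{-1}\big(|\beta|+\sqrt{|\beta|^2+\Delta}\big)|d|\leq c\,|d|$.

(b) Expanding the expression for $\Delta$ gives
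\[
\Delta=\big((1+hk_D)\omega^2-hk_I\big)^2+k_P(h^2k_P-2)\,\omega^2 ,
\]
which is positive for $\omega\neq0$. This is \eqref{eq:headway}. The cubic \eqref{eq:char} has positive coefficients, and
\[
(k_D+hk_P)(k_P+hk_I)-(1+hk_D)k_I=k_P(k_D+hk_P)+(h^2k_P-1)k_I>0 ,
\]
so it is stable by the Routh--Hurwitz criterion. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary 1:} Identity \eqref{eq:key} holds for vehicle $i$ with its own $\Delta_i,\beta_i,h_i$. The functions $\Delta/(1+\omega^4)$ and $|\beta|/(1+\omega^4)$ extend continuously to the compact set $\mathcal P\times[-\infty,\infty]$, where the first is positive. So $\Delta_i\geq\delta(1+\omega^4)$ and $|\beta_i|\leq\gamma(1+\omega^4)$, with $\delta,\gamma>0$ depending only on $\mathcal P$. Summing as for \eqref{eq:sum} and dividing by $1+\omega^4$ gives $\delta|e|^2\leq|d|^2+2\gamma|e||d|$. Hence $c=\delta^{-1/2}+2\gamma/\delta$ works. \hfill$\square$

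\bigskip
\noindent\textbf{Proof of Theorem 2:} Disturb only the leader, and write $e_i=E_i(s)\,d_0$. The rational functions $E_i$ do not depend on $N\geq i$. For a sequence $y_i$, let $\hat y=\sum_{i\geq1}y_iz^{i-1}$. Equations \eqref{eq:model},\eqref{eq:control} become
\[
\hat v=F\hat e+zGW\hat v,\qquad \hat u=K\hat e+zHW\hat v,\qquad s^2\hat e=d_0+(z-q)\hat u .
\]
Eliminating $\hat v$ and $\hat u$ leaves a scalar identity of formal power series in $z$:
\begin{equation}\label{eq:gen}
\big[s^2+(q-z)\big(K(s)+Q(s,z)\big)\big]\,\hat E(s,z)=1,\qquad Q=zHW(I-zGW)^{-1}F .
\end{equation}
By Assumption 1, the rational function $Q$ is continuous near $(s,z)=(0,1)$.

Suppose that the bound of either definition holds for disturbances on the leader. A causal system with $L_2$ gain at most $c$ has its transfer function bounded by $c$ in the right half plane. Hence $|E_i(s)|\leq c$ for all $i$ and all $\re s\geq0$. So $\hat E(s,\cdot)$ is analytic in the unit disk, with
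\begin{equation}\label{eq:growth}
|\hat E(s,z)|\leq\frac{c}{1-|z|}\qquad(\re s\geq0,\ |z|<1).
\end{equation}
By the identity theorem in $z$, \eqref{eq:gen} then holds at all such points $(s,z)$ near $(0,1)$ for which $K(s)$ is finite.

(a) The bound of Definition 1 gives $\sum_{i\leq N}|E_i(j\omega)|^2\leq c^2$ for all $N$ and $\omega$, including $\omega=0$ by continuity. By Cauchy--Schwarz, $|\hat E(0,z)|\leq c/\sqrt{1-z^2}$ for $0<z<1$. At $s=0$, \eqref{eq:gen} thus implies
\[
1\leq c\,\sqrt{1-z}\;|K(0)+Q(0,z)| ,
\]
which is false for $z$ close to $1$.

(b) Here $q=1$. Put $z=1-w$ in \eqref{eq:gen} and use \eqref{eq:growth}:
\begin{equation}\label{eq:test}
\frac{1-|1-w|}{|w|}\;\leq\;c\,\Big|\frac{s^2}{w}+K(s)+Q(s,1-w)\Big| .
\end{equation}
We let $(s,w)\to(0,0)$ in such a way that the left side tends to $1$ and the right side to $0$. Set $\kappa(s)=K(s)+Q(s,1)$. If $\kappa(0)=0$, it suffices to take $s=0$ and $w\downarrow0$.

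Otherwise $\kappa(0)$ is nonzero or infinite, and we take
\[
w=-s^2/\kappa(s)=b\,s^m\,(1+O(s)),\qquad\text{where } b\in\mathbb R\setminus\{0\},\quad m\geq2 .
\]
Let $s\to0$ along the ray $\arg s=0$ if $b>0$, and along $\arg s=\pi/m$ if $b<0$. Since $m\geq2$, this ray lies in $\re s\geq0$. On it $bs^m>0$, so $w\to0$ and $w/|w|\to1$. As $1-|1-w|=\re w+O(|w|^2)$, the left side of \eqref{eq:test} tends to $1$. In particular $|1-w|<1$ eventually, so \eqref{eq:test} applies. Its right side equals $c\,|Q(s,1-w)-Q(s,1)|$, which tends to $0$ by continuity. This is a contradiction. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem 3:} With only the leader disturbed, $x_0=d_0/s^2$ and $x_i=Ax_{i-1}$. Hence $e_i=A^{i-1}(1-A)\,d_0/s^2$. By \eqref{eq:loop}, this is also the response of the chain with $h=0$, rigid sensors, no communication and the rational controller $\tilde K=s^2A/(1-A)$, because $\tilde K/(s^2+\tilde K)=A$ and $1/(s^2+\tilde K)=(1-A)/s^2$. Theorem 2(b) applies to that chain. \hfill$\square$

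\end{document}
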